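# The flying ice cube is a global attractor of the Berendsen thermostat for generic interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular dynamics simulations that control temperature by rescaling velocities can end as a "flying ice cube": the system freezes internally and carries all its kinetic energy in rigid motion. This artifact has been known for about thirty years, but the evidence for it consists of simulations and calculations on simple models. We prove that it is the global long-time behavior of the Berendsen thermostat. For any number of particles and any confining or periodic potential, after adding an arbitrarily small generic pair interaction, *every* trajectory with nonzero momentum freezes. Near a nonresonant minimum, almost every trajectory obeys an explicit $1/t$ law that gives the energy left in each normal mode. Freezing persists, up to a small error, under time discretization, and a related collapse occurs in cold crystals even at zero momentum. The proof adapts the stability argument of Nagarajan and Kolter for generative adversarial networks (GANs), with Berendsen's friction in the role of their gradient penalty.

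## 1 Introduction

The thermostat of Berendsen et al. (1984) is among the most widely used methods for holding a molecular simulation at a given temperature. It multiplies all velocities by a common factor that moves the kinetic energy $K=\sum_i|p_i|^2/2m_i$ toward a target $K_0>0$. In continuous time, with potential $V$ and relaxation time $\tau>0$, it reads

$$
\dot q_i=\frac{p_i}{m_i},\qquad \dot p_i=-\nabla_iV(q)-\frac{K-K_0}{2\tau K}\,p_i. \tag{1}
$$

In long runs the internal motion can die out while the whole system drifts or spins, and the measured temperature stays correct throughout. Harvey, Tan and Cheatham (1998) named this the flying ice cube. Twenty years later, Braun, Moosavi and Smit (2018) noted that its cause and the conditions for it were not fully understood. Three mathematical questions remain. Must an anharmonic many-body system freeze? From which initial states? At what rate?

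**Our contributions.** We answer these questions for generic interactions. Our main result is the following.

> For generic interactions, every solution of (1) with nonzero total momentum freezes, for every number of particles, target temperature and relaxation time.

Genericity is obtained within pair potentials, with the same potential for all pairs. Without it we still show that temperature fluctuations vanish and that no stationary density exists.

We then find the rate. At a nonresonant minimum, the energy of the normal mode with frequency $\omega_j$ satisfies, for almost every trajectory converging there,

$$
E_j(t)\sim\frac{8K_0\tau}{t}\left(1+\frac1{4\omega_j^2\tau^2}\right). \tag{2}
$$

Slower modes keep more energy, which quantifies the reported failure of equipartition. Finally, we treat discrete algorithms and show that the usual remedy, removing the total momentum, is not always sufficient.

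## 2 Background and related work

**Thermostats and their artifacts.** Lemak and Balabaev (1994) reported the transfer of energy from internal to rigid motion under (1). Harvey et al. (1998) analyzed a diatomic system with two degrees of freedom and gave larger numerical examples. Further studies include Chiu et al. (2000) and Golo and Shaitan (2002), who described an attractor in a model system. Braun et al. (2018) attributed the effect, using simulations, to a violation of the balance condition. Morishita (2000) derived approximate fluctuation formulas for (1). We know of no earlier convergence theorem for general many-body systems, nor of the law (2).

Other thermostats behave differently. Stochastic rescaling (Bussi et al., 2007) preserves the canonical measure. The Nosé–Hoover thermostat (Hoover, 1985) preserves an extended canonical measure, although it can have invariant tori (Legoll et al., 2007; Butler, 2021). It also has a conservation law involving the total momentum (Cho et al., 1993). Our Lyapunov function combines that law with the extended energy.

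**Stability from partial damping.** Nagarajan and Kolter (2017) showed that gradient dynamics for a Wasserstein GAN can cycle, and that damping only one player restores convergence. The damping can come from a concave discriminator loss or from a gradient penalty on the generator. Their argument has two steps. First, the coupling between the players cancels in an energy function, leaving dissipation in one component. Second, a rank condition on the coupling excludes motions on which this dissipation vanishes, so that LaSalle's principle applies.

We use the same two steps, globally. Our rank condition says that motions with constant potential energy are rigid. For gravity this is closely related to Saari's conjecture, proved for the planar three-body problem by Moeckel (2005). Schmah and Stoica (2007) proved generic versions of that conjecture by jet transversality. We borrow their approach and carry it out with a single isotropic pair potential.

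## 3 Thermostat dynamics

This section states the results and the ideas behind them. Complete proofs are in the appendix.

### 3.1 The generalized thermostat setting

Consider $N\ge2$ particles with velocities $v_i=p_i/m_i$, total mass $M$ and total momentum $P$. The internal kinetic energy is $K_{\rm int}=K-|P|^2/2M$. We treat two geometries.

- **Periodic box.** Here $q_i\in\mathbb R^\nu/L\mathbb Z^\nu$, and $V$ is invariant under common translations. Set $J=P$ and $\Theta=0$.
- **Vacuum.** Here $\nu=3$, $q_i\in\mathbb R^3$, and $V$ is invariant under rigid motions. With $\bar q$ the center of mass, set $\Theta=\sum_im_i|q_i-\bar q|^2$ and $J=\big(P,\ \sum_i(q_i-\bar q)\times p_i\big)$.

Positions are always taken modulo common translations. For parameters $\kappa,\gamma,\eta\ge0$, we study

$$
\dot q_i=v_i,\qquad \dot p_i=-\nabla_iV-\zeta p_i,\qquad \dot w=2\kappa(K-K_0)-\gamma w,\qquad \zeta=\kappa w+\eta\,\frac{K-K_0}{K}. \tag{3}
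$$

Berendsen's thermostat is the case $\kappa=0$, $w\equiv0$, $\eta=1/(2\tau)$. Nosé–Hoover is the case $\eta=\gamma=0$. We call (3) *damped* if $\eta>0$ or $\kappa\gamma>0$.

**A note on the link with GANs.** Take unit masses and no forces. Nosé–Hoover is then gradient descent in $p$ and ascent in $w$ on the payoff $\kappa w(K-K_0)$. This is the Wasserstein GAN with a scaling generator and a quadratic discriminator that cycles in Appendix E of Nagarajan and Kolter. Making the payoff concave in $w$ gives the term $\gamma$. Their generator penalty is proportional to $(K-K_0)^2$, and it gives the term $\eta$ up to the positive factor $1/K$. We show that either way of stabilizing the game freezes the molecular system.

### 3.2 Why is proving freezing hard?

The thermostat observes one scalar, while the Newtonian dynamics may be chaotic in thousands of dimensions. The energy $K+V$ is not monotone, since the thermostat both heats and cools.

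Linearization does not help either. At a frozen minimum, $K$ depends quadratically on the vibration amplitudes. The off-diagonal blocks of the Jacobian therefore vanish, and all vibrational eigenvalues are purely imaginary. The Hurwitz criterion used for GANs must be replaced by a nonlinear condition.

That condition can fail. Two harmonic modes of equal frequency can move in a circle with constant kinetic energy, and the thermostat never detects this motion.

### 3.3 Global freezing of general systems

Our first assumption keeps the particles away from singularities and, in vacuum, keeps them together.

**Assumption I.** $V$ is $C^\infty$ on an open set $\mathcal U$ of configurations, invariant under the symmetries above. The sublevel sets of $V-K_0\log(1+\Theta)$ in $\mathcal U$ are compact.

This covers smooth periodic potentials, periodic Lennard-Jones and Coulomb systems with repulsive cores, and molecules held together by harmonic bonds. We assume it throughout. Let $Z$ be the set of states with $q\in\mathcal U$ and $J\ne0$. The excluded states $J=0$ have Lebesgue measure zero.

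**Theorem 3.1.** *Let (3) be damped. Every solution starting in $Z$ exists for all $t\ge0$ and stays in a compact subset of $Z$. Each of its limit points lies on a solution of Newton's equations along which $K=K_0$ and $V$ is constant. In particular, $K(t)\to K_0$, and (3) has no absolutely continuous invariant probability measure.*

The proof rests on the function

$$
\Psi=K+V-K_0\log|J|^2+\tfrac12w^2,\qquad \dot\Psi=-2\eta\,\frac{(K-K_0)^2}{K}-\gamma w^2. \tag{4}
$$

The forces drop out of $\dot\Psi$, as does the coupling through $\kappa$. Only the damping remains.

Conversely, every Newtonian motion with $K\equiv K_0$ solves (3) with $w=0$. To obtain freezing, we must therefore exclude non-rigid motions of this kind.

**Assumption II.** Suppose $V$ is constant along a solution of Newton's equations on some time interval. Then, on that interval, all velocities are equal (periodic box) or all distances $|q_i-q_j|$ are constant (vacuum).

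To show that this is generic, write $s_\alpha=|q_i-q_j+\ell|^2$ for $\alpha=(i,j,\ell)$ with $i<j$. In the box, $\ell$ ranges over $L\mathbb Z^\nu$, and we fix $R>0$ and a smooth function $\chi$ that is positive on $[0,R^2)$ and zero on $[R^2,\infty)$. In vacuum, take $\ell=0$, $R=\infty$ and $\chi(s)=e^{-s}$. For $c\in\mathbb R^D$, define

$$
V_c=V+\sum_\alpha\varphi_c(s_\alpha),\qquad \varphi_c(s)=\chi(s)\sum_{k=0}^{D-1}c_ks^k.
$$

The added term is bounded, so $V_c$ satisfies Assumption I. We can now state our main result.

**Theorem 3.2.** *Let (3) be damped.*

*(a) Under Assumption II, every solution starting in $Z$ freezes. In the box,*
$$
K_{\rm int}(t)\to0,\qquad \nabla V(q(t))\to0,\qquad |P(t)|^2/2M\to K_0.
$$
*In vacuum, $\frac{d}{dt}|q_i-q_j|^2\to0$ for all $i,j$.*

*(b) For every $V$ there is $D$ such that the following holds for almost every $c\in\mathbb R^D$. Along any Newtonian motion for $V_c$ with constant potential energy, $\dot s_\alpha=0$ whenever $s_\alpha<R^2$. In particular, $V_c$ satisfies Assumption II in vacuum, and in the box if $R>\sqrt\nu\,L$.*

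For a shorter cutoff $R$, part (b) and Theorem 3.1 give $\sum_\alpha\chi(s_\alpha)\dot s_\alpha^2\to0$. Distances within the cutoff then freeze, although separate clusters may still drift or spin.

### 3.4 The rate of freezing

From here on we consider the periodic box, with $w=0$. Put $n=\nu(N-1)$. Near a nondegenerate local minimum, choose mass-weighted normal coordinates $x\in\mathbb R^n$ and let $u=\dot x$, so that

$$
K_{\rm int}=\tfrac12|u|^2,\qquad V=V_*+\tfrac12\sum_j\omega_j^2x_j^2+O(|x|^3).
$$

The mode energies are $E_j=\frac12(u_j^2+\omega_j^2x_j^2)$. We call the minimum *nonresonant* if $k\cdot\omega\ne0$ for all $k\in\mathbb Z^n$ with $0<\sum_j|k_j|\le5$.

**Theorem 3.3.** *Consider the dynamics (1).*

*(a) The set of frozen states at a nonresonant minimum is asymptotically stable. For almost every initial state in its basin, (2) holds for every $j$.*

*(b) If Assumption II holds and all critical points of $V$ are nondegenerate, then almost every trajectory converges to a frozen state at a local minimum.*

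The temperature error follows the oscillation of each mode with a phase lag. To leading order this gives $\dot E_j=-c_jE_j^2$, with no coupling between different modes. A volume estimate shows that almost no trajectory has a mode decaying faster than this equation predicts.

### 3.5 Discrete algorithms and removal of momentum

Let $\Phi_t$ be the flow of (1). In *periodic rescaling*, one follows Newton's equations for time $h$ and then rescales the velocities so that $K$ becomes $K+\theta(K_0-K)$, where $0<\theta\le1$. Simple velocity rescaling is the case $\theta=1$.

**Theorem 3.4.** *Suppose Assumption II holds, and fix $C\in\mathbb R$ and $\varepsilon>0$. There are $\rho,h_0>0$ such that $\limsup_kK_{\rm int}(z_k)\le\varepsilon$ for each of the following sequences of states with $\Psi(z_0)\le C$:*

*(a) any sequence satisfying $\operatorname{dist}(z_{k+1},\Phi_1z_k)\le\rho$ whenever $\Psi(z_k)\le C+1$;*

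*(b) the iterates of periodic rescaling, for any $h\le h_0$ and any $\theta\in(0,1]$.*

Part (a) covers any convergent integrator for (1) with a sufficiently small step, sampled once per unit time. It also allows small rounding errors and weak external forces.

Now impose $P=0$ exactly, as is often done in practice. Consider a nondegenerate minimum with a *repeated* frequency. A perfect crystal with at least three cells along a box axis has one: the cell shift is an orthogonal map of order at least three commuting with the Hessian, which is impossible for a simple spectrum.

Use scaled variables $(X,Y)=(x,u)/\sqrt{K_0}$, and let $X^\omega,Y^\omega$ be their components in the eigenspace of frequency $\omega$. Define

$$
\mathcal J=\sum_\omega\omega\,|X^\omega\wedge Y^\omega|,\qquad 
\mathcal C=\big\{|Y|^2=2,\ \ X^\omega\perp Y^\omega\text{ and }|Y^\omega|=\omega|X^\omega|\text{ for all }\omega\big\}.
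$$

The set $\{\mathcal J>0\}$ has full measure. On $\mathcal C$, the kinetic energy is exactly $K_0$, modes with simple frequencies are at rest, and the harmonic motion in every other eigenspace is circular.

**Theorem 3.5.** *Fix $\tau$, $\varepsilon>0$ and a compact set $\mathcal K\subset\{\mathcal J>0\}$. If $K_0$ is small enough, every solution of (1) with $P=0$ and scaled initial state in $\mathcal K$ eventually stays within distance $\varepsilon$ of $\mathcal C$.*

## 4 Conclusion

For generic interactions, every Berendsen trajectory with nonzero momentum ends as a flying ice cube. The mechanism is the one that makes regularized GAN training converge: damping in a single component suppresses every motion that this component can detect.

The results have limits. For the unperturbed Lennard-Jones potential, Theorem 3.1 applies, but we have not verified Assumption II. The law (2) is asymptotic and excludes the repeated frequencies of symmetric crystals. For discrete algorithms we obtain freezing only up to an error that vanishes with the step. At zero momentum we treat only the low-temperature regime of Theorem 3.5, whose threshold depends on the system.

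# Appendix

## A Preliminaries

We use four standard results.

**Theorem A.1 (Invariance principle; LaSalle, 1976).** *Suppose a forward orbit of a continuous flow or map has compact closure, and a continuous function $\Psi$ is nonincreasing along it. Then its limit set is nonempty, compact and invariant, and $\Psi$ is constant on it. For a flow, the limit set is connected.*

**Theorem A.2 (Reduction; Shilnikov et al., 1998, §5.1).** *Suppose no eigenvalue at an equilibrium of a $C^\infty$ vector field has positive real part. For every finite $r$ there is a local $C^r$ center manifold. Moreover, there are local $C^1$ coordinates $(\xi,\sigma)$ in which this manifold is $\{\sigma=0\}$, $\xi$ follows the flow on it independently of $\sigma$, and $\sigma$ decays exponentially.*

**Theorem A.3 (Consequence of the center-stable manifold theorem; Shub, 1987, Theorem III.7).** *If an equilibrium of a smooth flow has an eigenvalue with positive real part, the initial states converging to it form a Lebesgue null set.*

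**Theorem A.4 (Normal forms; Arnold, 1988, Chapter 5; 1989, Appendix 7).** *Consider a sufficiently smooth vector field with linear part $\dot a_j=i\omega_ja_j$.*

*(i) A change of variables of the form identity plus terms of degree $d$ removes from equation $j$ every monomial $a^k\bar a^l$ of degree $d$ with $(k-l)\cdot\omega\ne\omega_j$. It leaves all other terms of degree at most $d$ unchanged.*

*(ii) If the field is Hamiltonian and has no resonance of order at most four, a near-identity change brings it to $\dot a_j=i\Omega_ja_j+O(|a|^4)$, where each $\Omega_j$ is a real affine function of $|a_1|^2,\dots,|a_n|^2$.*

We also need a familiar argument from the theory of chain recurrence, which we prove in the form used below.

**Lemma A.5.** *Let $\Phi$ be a continuous self-map of an open subset of a Riemannian manifold, and let $\Psi$ be continuous there with compact sublevel sets. Suppose $\Psi\circ\Phi\le\Psi$, with strict inequality outside a set $F$, and suppose $\Psi(F)$ has empty interior. For every $C$ and $\varepsilon>0$ there is $\rho>0$ with the following property.*

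*If $\Psi(z_0)\le C$, and $\operatorname{dist}(z_{k+1},\Phi z_k)\le\rho$ whenever $\Psi(z_k)\le C+1$, then $\Psi(z_k)\le C+1$ for all $k$, and $\operatorname{dist}(z_k,F)<\varepsilon$ for all but finitely many $k$.*

*Proof.* On the compact set $G=\{\Psi\le C+1,\ \operatorname{dist}(\cdot,F)\ge\varepsilon\}$ we have $\Psi-\Psi\circ\Phi\ge2\lambda$ for some $\lambda>0$. Choose levels $l_0<\dots<l_m$ outside $\Psi(F)$, with gaps smaller than $\lambda$, $l_0<\min\Psi$ and $C\le l_m\le C+1$.

The map $\Phi$ sends each compact set $\{\Psi\le l_i\}$ into $\{\Psi<l_i\}$. For small $\rho$, the sequence therefore cannot leave any of these sets after entering it. Decrease $\rho$ so that $z_k\in G$ implies $\Psi(z_{k+1})\le\Psi(z_k)-\lambda$. Each visit to $G$ then takes the sequence permanently below a new level, so there are at most $m$ visits. ∎

## B The Lyapunov function and the limit set

Write $g(K)=K-K_0\log K$. This function decreases on $(0,K_0]$, increases on $[K_0,\infty)$, and tends to $+\infty$ at both ends.

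**Lemma B.1.** *Identity (4) holds, and the sublevel sets of $\Psi$ are compact in $Z$.*

*Proof.* On $Z$ we have $K>0$, so (3) is smooth. Newton's equations conserve $K+V$ and $J$, and $J$ is linear in $p$. Hence

$$
\tfrac{d}{dt}(K+V)=-2\zeta K,\qquad \dot J=-\zeta J.
$$

It follows that $\dot\Psi=-2\zeta(K-K_0)+2\kappa w(K-K_0)-\gamma w^2$. Substituting $\zeta$ gives (4).

By Cauchy–Schwarz, $|J|^2\le2(M+\Theta)K$. Thus

$$
\Psi\ge\big[V-K_0\log(1+\Theta)\big]+g(K)+\tfrac12w^2-\text{const}.
$$

Each of the three terms is bounded below. An upper bound on $\Psi$ therefore confines $q$ to a compact subset of $\mathcal U$ and bounds $K$ and $w$. The definition of $\Psi$ then bounds $|J|$ away from zero. ∎

*Proof of Theorem 3.1.* Lemma B.1 gives global existence and compactness. By Theorem A.1, every limit point lies on a complete trajectory in a compact subset of $Z$ with $\dot\Psi\equiv0$. We claim that $K\equiv K_0$ and $\zeta\equiv0$ on this trajectory.

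- If $\eta>0$ and $\gamma>0$, then (4) gives $K\equiv K_0$ and $w\equiv0$.
- If $\eta>0$ and $\gamma=0$, then $K\equiv K_0$, so $w$ and $\zeta$ are constant. Since $|J(t)|=e^{-\zeta t}|J(0)|$ is bounded and bounded away from zero, $\zeta=0$.
- If $\eta=0$ and $\kappa\gamma>0$, then $w\equiv0$, and the equation for $w$ gives $K\equiv K_0$.

The trajectory therefore solves Newton's equations, and conservation of energy makes $V$ constant.

By Poincaré recurrence, every invariant probability measure on $Z$ is carried by limit points, hence by the null set $\{K=K_0\}$. Since $\{J=0\}$ is also null, there is no invariant density. ∎

*Proof of Theorem 3.2(a).* Apply Assumption II to the motion through each limit point. In the box, all velocities along it are equal, so all accelerations are equal. The total force is zero, so each force is zero. Every limit point thus lies in the frozen set

$$
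F=\{K_{\rm int}=0,\ \nabla V=0,\ K=K_0\}.
$$

In vacuum, every limit point has $\dot s_\alpha=0$ for all $\alpha$. In both cases the stated limits follow from compactness. ∎

## C Generic pair potentials

*Proof of Theorem 3.2(b).* Let $B$ bound the number of indices $\alpha$ with $s_\alpha<R^2$, uniformly over configurations. Set $m=2\nu N+1$ and $D=B(2m+1)$. Let $O$ be the open set of states $z=(q,v)$, before quotienting by translations, for which some $\alpha$ has $s_\alpha<R^2$ and $\dot s_\alpha\ne0$. Its dimension is $2\nu N$.

Differentiation along Newton's equations for $V_c$ is the operator

$$
\mathcal L_c=\sum_i\big(v_i\cdot\partial_{q_i}-m_i^{-1}\nabla_iV_c\cdot\partial_{v_i}\big).
$$

By induction, for $k\ge2$,

$$
\mathcal L_c^kV_c=\nabla^kV_c(q)[v,\dots,v]+\big(\text{a polynomial in $v$ and derivatives of $V_c$ of order}<k\big). \tag{5}
$$

Define $G:O\times\mathbb R^D\to\mathbb R^m$ by $G_k(z,c)=(\mathcal L_c^{2k}V_c)(z)$ for $1\le k\le m$. We claim that $G$ is a submersion.

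Fix $(z,c)$. Choose an index as in the definition of $O$, and let $s_0$ be its squared distance. At most $B$ distinct values $s_\alpha$ lie below $R^2$, and $\chi$ is positive at each. By Hermite interpolation, for each $k\le m$ there is $c^{(k)}\in\mathbb R^D$ such that

$$
\varphi_{c^{(k)}}(s)=\frac{(s-s_0)^{2k}}{(2k)!}+O(|s-s_0|^{2m+1}),
$$

and the derivatives of $\varphi_{c^{(k)}}$ of orders $0,\dots,2m$ vanish at each of the other values. At values $s_\alpha\ge R^2$ they vanish automatically.

Moving $c$ in the direction $c^{(k)}$ changes no derivative of $V_c$ at $q$ of order below $2k$. By (5),

$$
\partial_{c^{(k)}}G_l=0\quad(l<k),\qquad \partial_{c^{(k)}}G_k=\sum_{\alpha:\,s_\alpha=s_0}\dot s_\alpha^{\,2k}>0.
$$

The even powers prevent cancellation between pairs at the same distance. These derivatives form a triangular matrix with positive diagonal, which proves the claim.

Consequently $G^{-1}(0)$ is empty or a manifold of dimension $2\nu N+D-m=D-1$. Its projection to $\mathbb R^D$ is a null set. All $G_k$ vanish along a motion with constant $V_c$, so for $c$ outside this null set no such motion meets $O$. This is the first assertion, and in vacuum it is Assumption II.

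In the box, $q_j-q_i$ lies in a closed lattice cell, all of whose vertices $\ell$ are within distance $\sqrt\nu L$ of it. If $R>\sqrt\nu L$, then $(q_i-q_j+\ell)\cdot(v_i-v_j)=0$ for all these vertices. Subtracting the equations for adjacent vertices gives $v_i=v_j$. ∎

## D The asymptotic law

The direction of $P$ is constant. Put $\delta=K-K_0$. Near a frozen state, $(x,u,\delta,P/|P|)$ are smooth coordinates, and (1) becomes

$$
\dot x=u,\qquad \dot u=-\nabla V(x)-\frac{\delta}{2\tau(K_0+\delta)}\,u,\qquad \dot\delta=-\frac\delta\tau-u\cdot\nabla V(x). \tag{6}
$$

The linearization is block diagonal. At a minimum its eigenvalues are $\pm i\omega_j$ and $-1/\tau$. Theorem A.2 gives a $C^6$ center manifold $\delta=f(x,u)$, where $f$ and its gradient vanish at the origin. Set $a_j=(u_j+i\omega_jx_j)/\sqrt2$, so that $E_j=|a_j|^2$.

**Lemma D.1.** *At a nonresonant minimum, there are coordinates $b=a+O(|a|^2)$ on the center manifold in which*

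$$
\dot b_j=\Big(i\Omega_j-\frac{c_j}{2}|b_j|^2\Big)b_j+\mathcal R_j(b),\qquad c_j=\frac{\omega_j^2\tau}{2K_0(1+4\omega_j^2\tau^2)}. \tag{7}
$$

*Here $\Omega_j$ is a real function of $|b_1|^2,\dots,|b_n|^2$, $\mathcal R=O(|b|^5)$ and $\nabla\mathcal R=O(|b|^4)$.*

*Proof.* The quadratic part of $-u\cdot\nabla V$ is $\sum_k\operatorname{Re}(i\omega_ka_k^2)$. Substituting $\delta=f$ into the last equation of (6) determines the quadratic part of $f$ uniquely:

$$
f_2=\sum_k\operatorname{Re}(\beta_ka_k^2),\qquad \Big(2i\omega_k+\frac1\tau\Big)\beta_k=i\omega_k.
$$

The equation for $a_j$ on the center manifold is therefore the Newtonian equation plus

$$
-\frac{a_j+\bar a_j}{8\tau K_0}\sum_k\big(\beta_ka_k^2+\bar\beta_k\bar a_k^2\big)+O(|a|^4). \tag{8}
$$

Apply the change of variables from Theorem A.4(ii) for the Newtonian part. Since (8) starts at degree three, its cubic part is unchanged.

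By nonresonance, the only resonant monomials of degrees two to four in equation $j$ are $a_j|a_k|^2$. The only such term in (8) is $-\beta_j|a_j|^2a_j/(8\tau K_0)$. Theorem A.4(i) removes the other cubic terms and then all quartic terms. Absorb the imaginary part of the remaining coefficient into $\Omega_j$. We obtain (7) with $c_j=\operatorname{Re}\beta_j/(4\tau K_0)$, where $\operatorname{Re}\beta_j=2\omega_j^2\tau^2/(1+4\omega_j^2\tau^2)$. ∎

**Lemma D.2.** *The origin of (7) is asymptotically stable. For almost every nearby initial value, $t|b_j(t)|^2\to1/c_j$ for all $j$.*

*Proof.* Write $I_j=|b_j|^2$ and $I=\sum_jI_j$. Then $\dot I=-\sum_jc_jI_j^2+O(I^3)$. On a small ball, this lies between $-C_1I^2$ and $-C_2I^2$ for some $C_1,C_2>0$. The ball is forward invariant, and every nonzero solution in it has $I\asymp1/t$.

*Possible limits.* Put $y_j=\sqrt t\,|b_j|$ and $s=\log t$. The function $y_j$ is bounded and locally Lipschitz. By (7), for almost every $s$,

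$$
\frac{dy_j}{ds}=\frac{y_j}{2}\big(1-c_jy_j^2\big)+O(e^{-s}).
$$

Any positive level other than $c_j^{-1/2}$ can eventually be crossed in only one direction. Hence $y_j$ converges, and its limit is $0$ or $c_j^{-1/2}$. Let $S$ be the set of indices with the second limit.

The derivative of $\frac y2(1-c_jy^2)$ at $c_j^{-1/2}$ is $-1$. So for $j\in S$, Gronwall's inequality gives $y_j-c_j^{-1/2}=O(e^{-\lambda s})$ for every $\lambda<1$. Fix $0<\epsilon<1/(n+1)$. For all large $t$,

$$
\Big|I_j-\frac1{c_jt}\Big|\le t^{-2+\epsilon}\quad(j\in S),\qquad I_j\le t^{-1}\quad(j\notin S). \tag{9}
$$

*Volume estimate.* The divergence of the vector field (7) is $-2\sum_jc_jI_j+O(I^2)$. Along the solution this equals $-(2|S|+o(1))/t$. By Liouville's formula, the Jacobian determinant $\Delta_t$ of the time-$t$ flow satisfies

$$
\Delta_t\ge t^{-2|S|-\epsilon} \tag{10}
$$

for all large $t$.

For a proper subset $S\subsetneq\{1,\dots,n\}$ and a positive integer $T$, let $A_{S,T}$ be the Borel set of initial values in the ball for which (9) and (10) hold for every $t\ge T$. The region (9) is a product of annuli and at least one disc, so its volume is $O(t^{-(2-\epsilon)|S|-1})$. The flow is injective, and a change of variables gives

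$$
\operatorname{vol}(A_{S,T})=O\big(t^{\epsilon(|S|+1)-1}\big)\longrightarrow0\qquad(t\to\infty).
$$

These countably many null sets contain every nonzero initial value for which some $y_j\to0$. ∎

*Proof of Theorem 3.3.* (a) Stability follows from Lemma D.2 and Theorem A.2. In the $C^1$ coordinates $(\xi,\sigma)$, the exceptional initial values lie in the product of a null set and an interval, so they are null. Every other nearby solution approaches, exponentially fast, a solution on the center manifold with $tI_j\to1/c_j$. Thus $E_j=I_j+O(t^{-3/2})$, and

$$
tE_j\longrightarrow\frac1{c_j}=8K_0\tau\Big(1+\frac1{4\omega_j^2\tau^2}\Big).
$$

This holds for each direction of $P$. The exceptional set in the whole basin lies in a countable union of preimages of the local exceptional set under the local diffeomorphisms $\Phi_k$, so it is null.

(b) Fix the direction of $P$. The frozen states with this direction are isolated. By Theorem 3.2(a) and connectedness of the limit set, every trajectory converges to one of them. If its configuration is not a local minimum, the Hessian has a negative eigenvalue, and the linearization of (6) has a positive one. There are countably many critical points, so Theorem A.3 and Fubini's theorem finish the proof. ∎

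## E Discrete algorithms

*Proof of Theorem 3.4.* (a) If $\Psi(\Phi_1z)=\Psi(z)$, then (4) gives $K\equiv K_0$ on $[0,1]$. The motion is then Newtonian with constant $V$, so $z\in F$ by Assumption II.

On $F$ we have $|P|^2=2MK_0$, so $\Psi(F)$ is a translate of the set of critical values of $V$. By Sard's theorem it has empty interior. Lemma A.5 applies. Since $K_{\rm int}$ is continuous and vanishes on $F$, it is at most $\varepsilon$ at all points of the compact set $\{\Psi\le C+1\}$ close enough to $F$. This proves (a).

(b) The Newtonian flow preserves $\Psi$, so it is complete on $Z$. A rescaling from $K$ to $K'$ multiplies $|P|^2$ by $K'/K$, and hence changes $\Psi$ by $g(K')-g(K)$. For $K'=K+\theta(K_0-K)$, this change is negative unless $K=K_0$. By Theorem A.1, every limit point of the iterates lies on a Newtonian trajectory in $\{\Psi\le C\}$ with $K=K_0$ at all times in $h\mathbb Z$.

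If the claim failed, there would be such trajectories for a sequence $h\to0$, each with $K_{\rm int}\ge\varepsilon$ at time zero. By compactness, a subsequence converges locally uniformly to a Newtonian trajectory with $K\equiv K_0$ and $K_{\rm int}(0)\ge\varepsilon$. Its potential energy is constant, which contradicts Assumption II. ∎

## F Zero total momentum

*Proof of Theorem 3.5.* As $K_0\to0$, the scaled vector field converges, uniformly on compact subsets of $\{Y\ne0\}$, to

$$
\dot X^\omega=Y^\omega,\qquad \dot Y^\omega=-\omega^2X^\omega-\zeta Y^\omega,\qquad \zeta=\frac{\hat K-1}{2\tau\hat K},\qquad \hat K=\tfrac12|Y|^2. \tag{11}
$$

Along (11), $\frac{d}{dt}(X^\omega\wedge Y^\omega)=-\zeta\,X^\omega\wedge Y^\omega$, so $\dot{\mathcal J}=-\zeta\mathcal J$. Thus $\mathcal J$ can take the place of the momentum. Put

$$
H=\hat K+\tfrac12\sum_\omega\omega^2|X^\omega|^2,\qquad \hat\Psi=H-2\log\mathcal J.
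$$

As in Lemma B.1, $\frac{d}{dt}\hat\Psi=-(\hat K-1)^2/(\tau\hat K)$.

We have $\mathcal J\le H$, with equality exactly when $X^\omega\perp Y^\omega$ and $|Y^\omega|=\omega|X^\omega|$ for every $\omega$. Hence $\hat\Psi\ge H-2\log H$. It follows that $\hat\Psi$ has compact sublevel sets in $\{\mathcal J>0\}$, and that it attains its minimum exactly where $\mathcal J=H=2$. This set is $\mathcal C$, which is therefore forward invariant.

Suppose $\hat\Psi$ is constant for $0\le t\le1$. Then $\hat K\equiv1$ and the motion is harmonic. With $a^\omega=(Y^\omega+i\omega X^\omega)/\sqrt2$ at time zero, and a bilinear dot product,

$$
1=\hat K(t)=\frac H2+\frac12\operatorname{Re}\sum_\omega(a^\omega\cdot a^\omega)\,e^{2i\omega t}.
$$

Exponentials with distinct frequencies are linearly independent, so $H=2$ and $a^\omega\cdot a^\omega=0$ for every $\omega$. These conditions say that the state lies in $\mathcal C$. Thus the time-one map of (11) satisfies the hypotheses of Lemma A.5 with $F=\mathcal C$.

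Let $C=\max_{\mathcal K}\hat\Psi$. Choose $\varepsilon'>0$ so that solutions of (11) starting within $\varepsilon'$ of $\mathcal C$ stay within $\varepsilon/2$ of it for unit time. Take $\rho\le\varepsilon/2$ from Lemma A.5 for $C$ and $\varepsilon'$.

For small $K_0$, Gronwall's inequality shows that every scaled solution of (1) starting in $\{\hat\Psi\le C+1\}$ exists for unit time and stays within $\rho$ of the corresponding solution of (11). By Lemma A.5, a solution starting in $\mathcal K$ exists for all time and is within $\varepsilon'$ of $\mathcal C$ at all large integer times. It is therefore within $\varepsilon$ of $\mathcal C$ at all large times. ∎
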